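# Nearly Instance-Optimal Transfer of Transition and Reward Probabilities with a Generative Model

Claude

*Autonomous unpublished manuscript*

**Keywords:** Reinforcement Learning, Transfer Learning, Sample Complexity, Instance Optimality.

**Abstract:** The TR-MAX algorithm benefits from a source model after being told which of its probabilities are right. We replace this oracle by an arbitrary monotone promise about the errors of the source, such as "at most $k$ state-action pairs are wrong". For every source, target and promise, we define an explicit quantity that governs how many samples from a generative model are needed to certify an $\varepsilon$-optimal policy. Our lower bound assumes that the doubtful reward probabilities lie in $[1/4,3/4]$. For a fixed discount factor, one algorithm matches it up to logarithmic factors, a constant widening of the promise, and a term linear in the number of doubtful pairs. That term disappears if the promise allows only sufficiently small errors. For $\varepsilon$ at most the minimum gap, a second algorithm matches it with no power of the horizon in the factors, at the price of a larger polynomial additive term.

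## 1 INTRODUCTION

An agent that has solved one task should need less experience for a similar task. TR-MAX (Oguni et al., 2014) achieves this by copying transition and reward probabilities from the source task. However, it must be given the set of state-action pairs on which the source is accurate. Its authors point out that this set depends on the unknown target, and they leave the difficulty open.

Later studies found that an uncertified source can be useless in the worst case, even if only one pair is wrong (Jiang, 2018). Positive results are known for particular kinds of similarity. Jiang imposes conditions that exclude the hard instances. In (Feng et al., 2019), all pairs are close in total variation, and the bounds count potentially optimal actions. In (Qu et al., 2024), every error is either zero or large. None of these results determines what a given source is worth on a given target.

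In this paper, we study that question for every monotone notion of similarity. The learner has a generative model and must certify its policy; this differs from the online setting of TR-MAX. We define an optimization problem with value $\Lambda$ and prove three results.

- If the doubtful rewards are noisy, every learner needs about $\Lambda$ samples, less an additive term (Theorem 2).
- For a fixed discount factor, our algorithm TR-PI needs $\tilde O(1+\Lambda)$ samples (Theorem 3).
- Our algorithm TR-SHAPE has no power of the horizon in front of $\Lambda$, but has a polynomial additive term (Theorem 4).

The bounds are compared after widening the promise, for example from $k$ wrong pairs to $2k$ (Corollary 1). To our knowledge, they are the first nearly matching instance-wise bounds for transfer with errors at unknown positions.

Without transfer, instance-dependent bounds appear in (Zanette et al., 2019; Al Marjani and Proutiere, 2021). The latter paper gives a nonconvex lower bound, splits it into one-step deviations as we do, and attains a relaxation of it as the failure probability tends to zero. In episodic tasks, asymptotic optimality is obtained in (Kone and Jamieson, 2026). Our bounds are not asymptotic. Designing experiments in phases for differences of policies follows (Fiez et al., 2019; Narang et al., 2024).

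The main obstacle is that promises are usually not convex. The quantity $\Lambda$ comes from comparing two models at a time, which gives the right answer for linear functionals on convex sets (Donoho and Liu, 1991). For sparse vectors with equally sampled coordinates, it can be too small by a factor of $k$ (Collier et al., 2017). We show that, with random sample sizes, the two-model bound is attained up to logarithms for every monotone promise (Lemma 2). The estimator combines thresholding with randomized multilevel estimation (Rhee and Glynn, 2015). Related ideas are precision sampling (Andoni et al., 2011) and distilled sensing (Haupt et al., 2011).

## 2 PRELIMINARIES

**Definition 1.** An MDP $M$ has a finite state set $S$, a finite set $X$ of state-action pairs, and a discount factor $0\le\gamma<1$. Action sets may depend on the state, and some state has at least two actions. A *sample* of $u\in X$ consists of a next state drawn from $T_u=T(\cdot|u)$ and an independent reward in $\{0,1\}$ with mean $R(u)$. We put $H=1/(1-\gamma)$.

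Policies are stationary and deterministic. A policy $\pi$ is *$\varepsilon$-optimal* if $V^\pi\ge V^*-\varepsilon$ at every state. For a scalar- or vector-valued function $q$ on $S$, we write
$$T_uq=\sum_{s'}T(s'|u)q(s'),\qquad \partial q(s,a)=q(s)-\gamma T_{s,a}q .$$

**Definition 2.** Let $\mu_s^\pi\in\mathbb R^X$ be the vector of expected discounted visit counts of $\pi$ from $s$. For $f\in\mathbb R^X$, put
$$G^\pi f(s)=\mu^\pi_s\cdot f,\qquad x_u^\pi=\mathbf 1_u-\partial\mu^\pi(u).$$
Fix an optimal policy $\pi^*$ and put $x_u=x_u^{\pi^*}$. The *gap function* is $\Delta=\partial V^*-R$, and $\Delta_{\min}$ is its minimum over the pairs not used by $\pi^*$. Finally, let
$$\sigma_u^2=1+\gamma^2\operatorname{Var}_{T_u}(V^*).$$

Thus $G^\pi f$ is the value of $\pi$ under reward $f$, and $x_u^\pi\cdot f$ is the advantage of $u$. We have $G^\pi\partial q=q$, $G^\pi\Delta=V^*-V^\pi$, $x_u\cdot R=-\Delta(u)$, and $1\le\sigma_u\le H$. A tilde marks an object computed with another kernel $\tilde T$. In particular, $\tilde x_u$ uses $\tilde T$ and the same policy $\pi^*$.

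**Definition 3.** Fix $0\le\varepsilon<H$ and $0<\delta\le1/16$. A *learner* samples pairs of its choice and may stop and return a policy. It is *sound* on $M$ if it returns a policy that is not $\varepsilon$-optimal with probability at most $\delta$. Its *sample complexity* on $M$ is the least $N$ such that it stops within $N$ samples with probability at least $1-\delta$.

We use standard concentration inequalities and the following result.

**Theorem 1** (Kaufmann et al., 2016, Lemma 1)**.** *Suppose that, at each pair $v$, the sample laws in $M$ and $M'$ are mutually absolutely continuous, with Kullback–Leibler divergence $\mathrm{KL}_v$ from $M$ to $M'$. Suppose that a procedure takes a bounded number of samples, and samples $v$ an expected $N_v$ times in $M$. If an event determined by its run has probability $p$ in $M$ and $p'$ in $M'$, then*
$$\sum_vN_v\,\mathrm{KL}_v\ge \mathrm{KL}\big(\mathrm{Ber}(p),\mathrm{Ber}(p')\big)\ge p\ln(1/p')-\ln2 .$$

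## 3 TR-PI AND TR-SHAPE

The learner is given a source model $(T_h,R_h)$ on the same pairs. We first define what it knows about the quality of this model.

**Definition 4.** The *error profile* of the target $M$ is
$$e_M(v)=|R(v)-R_h(v)|+\big\|\sqrt{T_v}-\sqrt{T_{h,v}}\big\|_2 .$$
A *promise* is a set $\Theta\subseteq[0,\infty)^X$ that contains a nonzero vector and is monotone: if $0\le\theta'\le\theta\in\Theta$, then $\theta'\in\Theta$. The target *satisfies* $\Theta$ if $e_M\in\Theta$. The set $U$ of *doubtful pairs* is the union of the supports of the vectors in $\Theta$, and $k$ is the largest size of such a support.

We abbreviate $e_M(v)$ to $e_v$. Note that $e_v\le3$ and $\|T_v-T_{h,v}\|_1\le2e_v$. A promise may bound the number of errors, their positions, their sizes, or any monotone combination of these. With exact agreement, the oracle of TR-MAX is the promise that $e_M$ vanishes on a given set.

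TR-MAX is also told sets $Z_u$ of impossible next states. We put $\Gamma=|S|-\min_u|Z_u|$, so that $\Gamma=|S|$ if no such sets are given.

**Definition 5.** For an *allocation* $n\in(0,\infty)^U$, define the seminorm
$$\|x\|_{n,\Theta}=\sup\Big\{\sum_{v\in U}\sigma_v|x(v)|\theta_v\ :\ \theta\in\Theta,\ \sum_{v\in U}n_v\theta_v^2\le1\Big\}.$$
The vectors $\theta$ in this supremum are called *$n$-admissible*. The *transfer complexity* is
$$\Lambda_\Theta(M,\varepsilon)=\inf\Big\{\sum_{v\in U}n_v\ :\ \|x_u\|_{n,\Theta}\le\Delta(u)+\varepsilon\ \text{ for all }u\in X\Big\}.$$

Informally, every promised error that could overturn a decision must be detectable with $n$ samples. Substituting $\lambda\theta$ for $\theta$ gives
$$\|x\|_{\lambda^2n,\Theta}=\lambda^{-1}\|x\|_{n,\lambda\Theta}.\tag{1}$$
We usually omit $\Theta$ from the seminorm. We write $\|\cdot\|'_n$ when $\sigma_v$ is replaced by weights $\omega_v$ chosen by an algorithm.

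In the *reward-only case*, the learner also knows that $T=T_h$. There we take $\sigma_v=1$ in Definition 5, and require soundness only on targets with that kernel.

**Definition 6.** For $f\in\mathbb R^X$, let
$$\operatorname{val}(f)=\min\{\|g\|_\infty : g\ge0,\ f\le\partial g\}.$$
This bounds the discounted amount of $f$ that any policy can collect.

### 3.1 Algorithms and Results

Both algorithms call a procedure ESTIMATE, constructed in Lemma 2. It takes vectors $y_u$, bounds $w(u)\ge\|y_u\|'_n$, and random variables $Y_v$ with means $d_v$ for $v\in U$. It estimates every $y_u\cdot d$, where $d=0$ outside $U$.

We fix $C=10^5$ and $c=10^{-3}$. The $j$-th pass through a loop uses failure probability $\delta_j=\delta/(4j^2)$. To *minimize* means to find a feasible point of value at most one plus twice the infimum.

**Algorithm 1: TR-PI.**

1. Replace $\Theta$ by $\Theta\cap[0,3]^X$. Set $\tilde T=T_h$, $\omega_v=H$, $\eta=H$ and $b\equiv2H$. Choose any policy $\pi$.
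2. If $\eta\le\varepsilon$, return $\pi$.
3. Set $y_u=\tilde x^\pi_u$ and $w=b/(500H^2)$. Minimize $\sum n_v$ subject to $\|y_u\|'_n\le w(u)$ for all $u$.
4. Run ESTIMATE with $Y_v=r+\gamma W(s')-R_h(v)-\gamma W(s'')$. Here $(r,s')$ is a sample of $v$, $s''\sim T_{h,v}$, and each $W$ is a fresh rollout. Add $y_u\cdot R_h$ to the output to obtain $\hat a(u)$.
5. Set $\pi(s)\leftarrow\arg\max_a\hat a(s,a)$, then $b\leftarrow2|\hat a|+4\eta$, then $\eta\leftarrow(1-\frac1{2H})\eta$. Go to line 2.

A rollout $W(s)$ follows $\pi$ from $s$ in the target, stops after each step with probability $1-\gamma$, and returns $H$ times the last reward. It lies in $[0,H]$ and has mean $V^\pi(s)$.

The second algorithm uses potential-based reward shaping (Ng et al., 1999). Its potential is vector-valued and is optimized together with the allocation.

**Algorithm 2: TR-SHAPE.**

1. Set $m_0=16C^2k\Gamma H^6$, $m\equiv m_0$, $\eta=H$ and $\hat\Delta\equiv0$.
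2. Choose a policy $\hat\pi$ on whose pairs $\hat\Delta=0$. Return it if $\eta\le\varepsilon$, or if $\hat\Delta>\eta$ on all other pairs.
3. Sample each $v\in U$ exactly $\lceil C'm_v\ln(2|U|/\delta_j)\rceil$ times, where $C'$ is a large absolute constant. Let $(\hat T,\hat R)$ be the empirical model, equal to the source outside $U$, and let $\bar V$ be its optimal value function.
4. For $v\in U$ with $\|\hat T_v-T_{h,v}\|_1>3\sqrt{\Gamma/m_v}$, set $\tilde T_v=\hat T_v$. For all other pairs, set $\tilde T_v=T_{h,v}$. Set $\omega_v=6\big(1+\gamma^2\operatorname{Var}_{\tilde T_v}(\bar V)\big)^{1/2}$.
5. Minimize $\sum n_v$ over $n\ge m_0$, $\Phi:S\to\mathbb R^X$ and $w>0$, subject to
$$y_u=\mathbf 1_u-\tilde\partial\Phi(u),\qquad\|y_u\|'_n\le w(u),\qquad\widetilde{\operatorname{val}}(w-c\hat\Delta)\le c\eta .\tag{2}$$
6. Run ESTIMATE with $Y_v=r+\gamma\bar V(s')-R_h(v)-\gamma\tilde T_v\bar V$, where $(r,s')$ is a sample of $v$. Add $y_u\cdot R_h$ to the output to obtain $\hat a(u)$.
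7. Let $\hat\Delta$ be the gap function for kernel $\tilde T$ and reward $\hat a$. Set $m\leftarrow n$ and $\eta\leftarrow\eta/2$. Go to line 2.

In the reward-only case, TR-SHAPE skips lines 3 and 4, and uses $m_0=0$, $\tilde T=T_h$, $\omega_v=1$ and $Y_v=r-R_h(v)$.

**Theorem 2.** *Let $\Theta$ be a promise, and let $M$ have $R(v)\in[1/4,3/4]$ on $U$. Suppose that a learner is sound on every $M'$ that has the same zero transitions as $M$ and satisfies $e_{M'}\le e_M+9\theta$ for some $\theta\in\Theta$. Then its sample complexity on $M$ is at least*
$$\Big(\frac{\Lambda_\Theta(M,\varepsilon)}{2500}-|U|H^3\Big)\ln\frac1\delta .$$
*The term $|U|H^3$ can be dropped if $\Theta\subseteq[0,1/(50H^{3/2})]^X$. In the reward-only case, it can be replaced by $|U|$.*

For the upper bounds, put
$$L(\alpha)=\ln^3(2|U|)\,\ln\frac{6H}{\alpha}\,\ln\frac{|X|H\ln(6H/\alpha)}{\delta}.$$
The notation $\tilde O$ hides logarithmic factors of this kind.

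**Theorem 3.** *Let $\varepsilon>0$. On every $M$ that satisfies $\Theta$, TR-PI is sound and has sample complexity*
$$O\Big(L(\varepsilon)\,H^{12}\big(1+\Lambda_{CH^5\Theta}(M,\varepsilon)\big)\Big).$$

**Theorem 4.** *On every $M$ that satisfies $\Theta$, TR-SHAPE is sound. If $\alpha=\max(\varepsilon,\Delta_{\min})>0$, its sample complexity is*
$$O\Big(L(\alpha)\Big(\min\Big\{\Lambda_{C\Theta}(M,\varepsilon/H),\ \frac{|U|H^3}{\varepsilon^2}\Big\}+|U|k\Gamma H^6\Big)\Big).$$
*In the reward-only case, $|U|k\Gamma H^6$ can be replaced by $1$.*

The next corollary compares our algorithms with all learners, including those tailored to $M$.

**Corollary 1.** *Let $M$ satisfy $\Theta$, with $R(v)\in[1/4,3/4]$ on $U$. Let $N_\lambda$ be the least sample complexity on $M$ of a learner that is sound on all targets satisfying the widened promise $\Theta+9\lambda\Theta$.*

*(a) If $\varepsilon>0$, TR-PI has sample complexity $\tilde O(H^{12}(N_{CH^5}+|U|H^3))$. The term $|U|H^3$ can be replaced by $1$ if $\Theta\subseteq[0,1/(50CH^{13/2})]^X$.*

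*(b) If $\Delta_{\min}>0$ and $\varepsilon\le\Delta_{\min}$, TR-SHAPE has sample complexity $\tilde O(N_{2C}+|U|k\Gamma H^6)$.*

*Proof.* Combine the upper bounds with Theorem 2 for $\lambda\Theta$. For (b), note that $x_u=0$ on the pairs of $\pi^*$ and $\Delta(u)+\varepsilon\le2\Delta(u)$ elsewhere. Hence (1) gives $\Lambda_{C\Theta}(M,0)\le4\Lambda_{2C\Theta}(M,\varepsilon)$. □

Widening turns "at most $k$ wrong pairs" into "at most $2k$", whatever $\lambda$ is. It leaves a promise of agreement on a given set unchanged, and it multiplies the radius of a norm ball by $1+9\lambda$.

### 3.2 Two Lemmas

The first lemma collects elementary facts. Part (e) is a form of the total variance bound of (Azar et al., 2013).

**Lemma 1.** *Let $T,\tilde T$ be any kernels and $\rho=\max_u\|T_u-\tilde T_u\|_1$.*

*(a) If $q=G^\pi f$ and $f'=f+\gamma(T-\tilde T)q$, then $\tilde G^\pi f'=q$ and $\tilde x_u^\pi\cdot f'=x_u^\pi\cdot f$. Hence $\|\tilde G^\pi f-q\|_\infty\le H\rho\|q\|_\infty$.*

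*(b) If $y_u=\mathbf 1_u-\partial\Phi(u)$ and $\|y_u\|\le w(u)$ for all $u$ in some seminorm, then $\|x_u^\pi\|\le w(u)+2\|G^\pi w\|_\infty$.*

*(c) The map $\operatorname{val}$ is monotone, subadditive and positively homogeneous. We have $f\le\operatorname{val}(f)$, $G^\pi f\le\operatorname{val}(f)$, $\operatorname{val}(1)\le H$ and $\operatorname{val}(\partial q)\le2\|q\|_\infty$.*

*(d) $\widetilde{\operatorname{val}}(f)\le(1+H\rho)\operatorname{val}(f)$.*

*(e) For the kernel of the target, $\operatorname{val}(\sigma)\le2H^{3/2}$.*

*Proof.* Part (a) follows from $f'+\gamma\tilde Tq=f+\gamma Tq$.

For (b), put $\Psi=\mu^\pi-\Phi$. Then $\Psi(s)=\sum_v\mu_s^\pi(v)y_v$ and $x_u^\pi=y_u-\partial\Psi(u)$.

Part (c) follows from the definition, from $G^\pi\partial g=g$, and from the choices $g=H$ and $g=q+\|q\|_\infty$. For (d), use $\partial g\le\tilde\partial g+\rho\|g\|_\infty$ and (c).

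For (e), let $u=(s,a)$. Since $\partial V^*\ge0$, we have $(\gamma T_uV^*)^2\ge V^*(s)^2-2H\partial V^*(u)$. Therefore $\sigma^2\le\partial g$ for $g=H+2HV^*-(V^*)^2$, which lies in $[0,2H^2]$. Now use $2\sigma\le\sigma^2/\sqrt H+\sqrt H$. □

The second lemma is the central step. It uses no convexity, and it takes no union bound over possible sets of wrong pairs.

**Lemma 2.** *For each $v\in U$, suppose that we can draw independent copies of $Y_v$, which has mean $d_v$ and satisfies*
$$\operatorname{Var}Y_v\le\omega_v^2,\qquad|Y_v|\le\omega_v\max(1,\sqrt{n_v}).$$
*Suppose that the vector $\vartheta_v=\min(|d_v|/\omega_v,\,n_v^{-1/2})$, extended by zero outside $U$, lies in $\Theta$. Let $\|y_u\|'_n\le w(u)$ and $w(u)>0$ for all $u\in X$. There is a procedure that always uses*
$$O\Big(\ln^3(2|U|)\ln(2|X|/\delta')\sum_vn_v\Big)$$
*draws and, with probability at least $1-\delta'$, estimates every $y_u\cdot d$ within $3w(u)$.*

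*Proof.* By rescaling $Y_v$ and $y_u(v)$, we may assume $\omega_v=1$. We describe a round that succeeds with probability at least $3/4$ for each fixed $u$. The medians of $O(\ln(2|X|/\delta'))$ independent rounds then succeed for all $u$.

*Levels.* Let $J=\lceil\log_2k\rceil$ and $\tau_{v,i}=(2^in_v)^{-1/2}$ for $0\le i\le J$. If $\tau_{v,i}>1$, then $|d_v|\le1$, and we put $F_{v,i}=0$. Otherwise, consider a batch of $\lceil b_0/\tau_{v,i}^2\rceil$ draws. Among the points within $\tau_{v,i}/2$ of the batch mean, let $F_{v,i}$ be the one closest to zero. By Bernstein's inequality, some $b_0=O(\ln(2|U|))$ ensures that, with probability at least $15/16$, for all $v$ and $i$,
$$F_{v,i}\text{ lies between }0\text{ and }d_v,\qquad|F_{v,i}-d_v|\le\min(\vartheta_v,\tau_{v,i}).\tag{3}$$

*Sampling.* Most batches are never drawn. For $1\le i\le J$, toss independent coins $I_{v,i}\in\{0,1\}$ with mean $p_i=\min(1,32J2^{-i})$. Draw level $0$, and draw levels $i-1$ and $i$ whenever $I_{v,i}=1$. The expected number of draws is at most $2b_0(1+48J^2)\sum n_v$. If the coins ask for more than eight times this bound, the round draws nothing and returns zeros. This has probability at most $1/8$.

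*The estimate.* Fix $y=y_u$ and $w=w(u)$, and put $t_v=|y(v)|/(n_vw)$. Let $i_v$ be the first level with $\tau_{v,i}\le t_v$, or $J$ if there is none. The estimate is
$$\sum_{v\in U}y(v)\Big(F_{v,0}+\sum_{i=1}^{i_v}\frac{I_{v,i}}{p_i}(F_{v,i}-F_{v,i-1})\Big).\tag{4}$$
We claim that
$$\psi:=\sum_v|y(v)|\min(\vartheta_v,t_v)\le w.\tag{5}$$
The vector $\theta=\min(\vartheta,t)$ lies in $\Theta$, and $\sum n_v\theta_v^2\le\sum n_vt_v\theta_v=\psi/w$. If $\psi>w$, then $\sqrt{w/\psi}\,\theta$ is $n$-admissible. This gives $\|y\|'_n\ge\sqrt{w\psi}>w$, a contradiction.

Now condition on all batches, drawn or not, and assume (3). The mean of (4) over the coins is $\sum_vy(v)F_{v,i_v}$, and
$$|F_{v,i_v}-d_v|\le\min(\vartheta_v,t_v)+\min\big(\vartheta_v,(kn_v)^{-1/2}\big).$$
The last term defines an $n$-admissible vector, because $\vartheta$ has at most $k$ nonzero entries. Together with (5), this bounds the bias by $2w$.

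By (3), $|F_{v,i}-F_{v,i-1}|\le\min(\vartheta_v,\tau_{v,i-1})$. Only coins with $p_i<1$ contribute variance, and for them $1/p_i=1/(16Jn_v\tau_{v,i-1}^2)$. For $i\le i_v$ we have $\tau_{v,i-1}>t_v$. Since $y(v)^2/n_v=w|y(v)|t_v$, the variance is at most
$$\sum_v\sum_{i=1}^{i_v}\frac{w|y(v)|t_v}{16J}\min\Big(\frac{\vartheta_v}{\tau_{v,i-1}},1\Big)^2\le\frac{w\psi}{16}\le\frac{w^2}{16}.$$
By Chebyshev's inequality, the error of the round exceeds $3w$ with probability at most $\frac1{16}+\frac1{16}+\frac18=\frac14$. □

### 3.3 Proofs of the Theorems

*Proof.* (Theorem 2) Let the sample complexity be $N<\infty$, and halt the learner after $N$ samples. Let $N_v$ be its expected number of samples of $v$ in $M$. Put
$$n_v=2500\big(N_v/\ln(1/\delta)+H^3\big).$$
It suffices to show that $n$ is feasible in Definition 5. Fix a pair $u$ and an $n$-admissible $\theta$, and put $t_v=3\operatorname{sgn}(x_u(v))\sigma_v\theta_v$. We will prove
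$$x_u\cdot t\le\Delta(u)+3\varepsilon,\tag{6}$$
which implies feasibility. Note that $\theta_v\le1/(50H^{3/2})$.

*Two alternatives.* Let $f_v=\gamma(V^*-T_vV^*)$, so that $|f_v|\le H$ and $T_vf_v^2=\sigma_v^2-1$. Let $g=G^{\pi^*}t$. Lemma 1(e) gives $\|g\|_\infty\le1$. With $V^\pm=V^*\pm g$, define $M^\pm$ by
$$T^\pm_v(s')=T_v(s')\Big(1\pm\frac{t_vf_v(s')}{\sigma_v^2}\Big),\qquad R^\pm(v)=R(v)\pm t_v-\gamma(T^\pm_v-T_v)V^\pm .$$
The factor in parentheses has mean one under $T_v$ and lies in $[1/2,3/2]$. Hence $T_v^\pm$ is a distribution with the same support as $T_v$. Moreover,
$$\sum_{s':\,T_v(s')>0}\frac{(T_v^\pm(s')-T_v(s'))^2}{T_v(s')}\le9\theta_v^2 .$$
It follows that $\|T_v^\pm-T_v\|_1$ and $\|\sqrt{T_v^\pm}-\sqrt{T_v}\|_2$ are at most $3\theta_v$, and that $\mathrm{KL}(T_v,T^\pm_v)\le18\theta_v^2$. For the rewards,
$$|R^\pm(v)-R(v)|\le|t_v|/\sigma_v^2+|(T_v^\pm-T_v)g|\le6\theta_v\le1/8 .$$
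Their divergence is therefore at most $36\theta_v^2\cdot\frac{64}7$. In total, $\mathrm{KL}_v\le350\theta_v^2$ and $e_{M^\pm}\le e_M+9\theta$.

By construction, $R^\pm+\gamma T^\pm V^\pm=R\pm t+\gamma TV^\pm$. Thus $\pi^*$ has value exactly $V^\pm$ in $M^\pm$, and its advantages there are $a^\pm(v)=-\Delta(v)\pm x_v\cdot t$.

*A common good policy.* We have $\sum N_v\mathrm{KL}_v\le0.14\ln(1/\delta)$ and $\ln2\le\frac14\ln(1/\delta)$. By soundness and Theorem 1, the probability in $M$ of returning a policy that is not $\varepsilon$-optimal in $M^+$ is at most $0.39$. The same holds for $M^-$. The learner returns a policy with probability at least $15/16$, so some $\pi$ is $\varepsilon$-optimal in both.

Put $D^\pm=V^\pi_{M^\pm}-V^\pm\ge-\varepsilon$ and $D=\max_\pm\|D^\pm\|_\infty$. The function $D^\pm$ is the value of $\pi$ for kernel $T^\pm$ and reward $a^\pm$. Lemma 1(a) gives $\|G^\pi a^\pm-D^\pm\|_\infty\le D/4$. Since $a^++a^-\le0$, we obtain $D^++D^-\le D/2$ at every state.

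If $D>\varepsilon$, then $D$ is attained at a positive value of $D^+$ or $D^-$, so $D-\varepsilon\le D/2$. In all cases $D\le2\varepsilon$. Hence $\pi^*$ is $3\varepsilon$-optimal in $M^+$, and $a^+(u)\le3\varepsilon$. This is (6).

The term $H^3$ in $n_v$ was used only to bound $\theta_v$. If $\Theta$ itself gives this bound, any positive number can replace it. In the reward-only case, take $f_v=0$. Then $T^\pm=T$, no bound on $g$ is needed, and $\theta_v\le1/50$ suffices. □

*Proof.* (Theorem 3) We show that, as long as ESTIMATE succeeds, line 2 is reached with
$$V^*-V^\pi\le\eta,\qquad\Delta+\eta\le b\le14(\Delta+\eta).\tag{7}$$
This holds initially, and it implies that the returned policy is $\varepsilon$-optimal.

*Accuracy.* The mean of $Y_v$ is
$$d_v=R(v)-R_h(v)+\gamma(T_v-T_{h,v})V^\pi .$$
Centering $V^\pi$ at $H/2$ gives $|d_v|\le He_v$. Also $|Y_v|\le H$, so Lemma 2 applies. By Lemma 1(a), $\tilde x_u^\pi\cdot(R_h+d)$ equals the true advantage $a(u)=x_u^\pi\cdot R$. Therefore
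$$|\hat a-a|\le\zeta(\Delta+\eta),\qquad\zeta=1/(10H^2).$$
By (7), we also have $|a+\Delta|\le\eta$. Together, these give
$$1.8(\Delta+\eta)\le2|\hat a|+4\eta\le6.2(\Delta+\eta).$$
The new $\eta$ lies in $[\eta/2,\eta]$, so the bounds on $b$ are preserved.

Fix a state $s$. Let $u_0$, $u'$ and $u^*$ be the pairs chosen there by $\pi$, by the new policy $\pi'$, and by $\pi^*$. We have $a(u_0)=0$ and $\Delta(u_0)\le\eta$, so $\hat a(u')\ge-2\zeta\eta$. This forces $\Delta(u')\le2\eta$. Comparing $u'$ with both $u_0$ and $u^*$ now gives
$$a(u')\ge\max(0,a(u^*))-5\zeta\eta .$$
Since this holds at every state and $V^{\pi'}-V^\pi=G^{\pi'}a$,
$$V^{\pi'}(s)\ge V^\pi(s)+a(u^*)-5H\zeta\eta\ge V^*(s)-\gamma\eta-\frac{\eta}{2H}.$$
This proves (7) for the next pass.

*Cost.* Let $\lambda=CH^5$, let $n^*$ be feasible for $\Lambda_{\lambda\Theta}(M,\varepsilon)$, and put $n^0=\lambda^2n^*$. By (1) and $\varepsilon<\eta$, we have $\|x_u\|_{n^0}\le(\Delta(u)+\eta)/\lambda$. Lemma 1(b) with $\Phi=\mu^{\pi^*}$, together with (7), gives
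$$\|x_u^\pi\|_{n^0}\le5H(\Delta(u)+\eta)/\lambda .$$

We must carry this bound over to the source kernel. Define the nonnegative matrix
$$K(v,v')=\frac1{6H}\sum_{s'}|T_h(s'|v)-T(s'|v)|\,\tilde\mu^\pi_{s'}(v').$$
Its row sums are at most $\min(e_v,1)/3$. Let $n=n^0+n^0K$ on $U$, so that $\sum n_v\le2\sum n^0_v$.

Let $\theta$ be $n$-admissible. Line 1 ensures $\theta\le3$, so $K\theta\le e_M$. Jensen's inequality gives
$$\sum_vn_v^0(K\theta)_v^2\le\sum_v(n^0K)_v\theta_v^2\le1 .$$
Thus $\theta$ and $K\theta$ are both $n^0$-admissible. If $|f|\le H\theta$, then $|(T_h-T)\tilde G^\pi f|\le6H^2K\theta$. Lemma 1(a), with the kernels exchanged, shows that $|\tilde x_u^\pi\cdot f|\le7H^2\|x_u^\pi\|_{n^0}$. Consequently,
$$\|\tilde x_u^\pi\|'_n\le35H^3(\Delta(u)+\eta)/\lambda\le w(u).$$
So line 3 finds an allocation of total $O(1+H^{10}\Lambda_{\lambda\Theta}(M,\varepsilon))$.

There are $O(H\ln(6H/\varepsilon))$ passes, and all calls to ESTIMATE succeed with probability at least $1-\delta/2$. The rollout lengths are independent geometric variables of mean $H$. For fixed $N'$, the first $N'$ of them have sum $O(H(N'+\ln(1/\delta)))$ with probability at least $1-\delta/2$. Taking $N'$ to be twice the bound on the total number of draws completes the proof. □

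*Proof.* (Theorem 4) We show that, with probability at least $1-\delta$, line 2 is always reached with
$$\operatorname{val}(\Delta-2\hat\Delta)\le\eta,\qquad\operatorname{val}(\hat\Delta-2\Delta)\le\eta,\qquad\|x_u\|_m\le\Delta(u)+\eta .\tag{8}$$
Initially, these follow from $0\le\Delta\le\partial V^*$ and $\|x_u\|_m\le2H^2/\sqrt{m_0}$. Assume (8) at the start of a pass. Put $\beta=H^2/\sqrt{m_0}$ and $\kappa=4\sqrt{k\Gamma}\,\beta=1/(CH)$.

*The rough model.* Let $\rho_v=\sqrt{\Gamma/m_v}$. By the standard $\ell_1$ deviation bound and Bernstein's inequality, with probability at least $1-\delta_j$, all $v\in U$ satisfy
$$\|\hat T_v-T_v\|_1\le\rho_v,\qquad|\hat R(v)-R(v)|+\gamma|(\hat T_v-T_v)V^*|\le\sigma_v/\sqrt{m_v}.\tag{9}$$
Bellman contraction then gives $\|\bar V-V^*\|_\infty\le\beta$.

If line 4 chooses $\hat T_v$, then $e_v>\rho_v$. If it keeps the source, the error is at most $\min(2e_v,4\rho_v)$. In both cases,
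$$\|\tilde T_v-T_v\|_1\le4\min(e_v,\rho_v)\le4\sqrt{k\Gamma}\min\big(e_v,(km_v)^{-1/2}\big).$$
In particular, $\rho\le1/(CH^3)$, so $\operatorname{val}$ and $\widetilde{\operatorname{val}}$ differ by a factor of at most two. The last minimum above is an $m$-admissible vector. Hence, for every vector $x$,
$$|x\cdot(\tilde T-T)q|\le\kappa\|x\|_m\qquad\text{whenever }\|q\|_\infty\le\beta .\tag{10}$$
If $n\ge m_0$ and $|f|\le\sigma\theta$ with $\theta$ being $n$-admissible, then $\|\tilde G^{\pi^*}f\|_\infty\le\beta$. By Lemma 1(a), (8) and (10),
$$\|\tilde x_u-x_u\|_n\le\kappa(\Delta(u)+\eta)\qquad\text{for all }n\ge m_0 .\tag{11}$$

*The hypotheses of Lemma 2.* Replacing $V^*$ by $\bar V$ and $T_v$ by $\tilde T_v$ changes the variance by at most $\beta H+3\rho H^2\le4/C$. Therefore $5\sigma_v\le\omega_v\le7\sigma_v$ and $\operatorname{Var}Y_v\le\omega_v^2$. Also $|Y_v|\le H\le\sqrt{m_0}$.

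It remains to show $\vartheta_v\le e_v$. This is clear if $e_v>1/H$, so assume $e_v\le1/H$. We claim that
$$\gamma|(T_v-\tilde T_v)V^*|\le3\sigma_ve_v .$$
If line 4 chose $\hat T_v$, this follows from (9) and $e_v>\rho_v$. Otherwise, put $p=\sqrt{T_v}$ and $p'=\sqrt{T_{h,v}}$, so that $T_v-T_{h,v}=2p(p-p')-(p-p')^2$. Apply this to $\gamma(V^*-T_vV^*)$. The Cauchy–Schwarz inequality gives the bound $2\sigma_ve_v+He_v^2\le3\sigma_ve_v$.

Adding the reward error and the error of $\bar V$, we get $|d_v|\le e_v+3\sigma_ve_v+4\beta e_v\le\omega_ve_v$. So Lemma 2 applies.

*The new gaps.* Put $\bar R=R_h+d=R+\gamma(T-\tilde T)\bar V$. With probability at least $1-\delta_j$, we have $|\hat a(u)-y_u\cdot\bar R|\le3w(u)$ for all $u$. Lemma 1(a) gives $\tilde x_u\cdot(R+\gamma(T-\tilde T)V^*)=-\Delta(u)$. By (8), (10) and (11),
$$|\tilde x_u\cdot\bar R+\Delta(u)|\le\kappa\|\tilde x_u\|_m\le2\kappa(\Delta(u)+\eta).$$
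The rewards $y_u\cdot\bar R$ and $\tilde x_u\cdot\bar R$ differ by a function of the form $\tilde\partial q$. Such a term adds $q$ to all value functions and leaves the gaps unchanged. Hence the new function $\hat\Delta'$ is the gap function for kernel $\tilde T$ and a reward $-\Delta+\xi$, where $|\xi|\le3w+2\kappa(\Delta+\eta)$.

From (2) and (8),
$$\widetilde{\operatorname{val}}(w-2c\Delta)\le3c\eta,\qquad\text{and hence}\qquad\widetilde{\operatorname{val}}(|\xi|-8c\Delta)\le11c\eta .\tag{12}$$
Let $z$ be the optimal value function for $\tilde T$ and $-\Delta+\xi$. By (12), $z\le11c\eta$ and $z\ge\tilde G^{\pi^*}\xi\ge-11c\eta$. Since $\hat\Delta'=\tilde\partial z+\Delta-\xi$, Lemma 1(c) gives
$$\widetilde{\operatorname{val}}(\hat\Delta'-2\Delta)\le33c\eta,\qquad\widetilde{\operatorname{val}}(\Delta-2\hat\Delta')\le66c\eta .$$
Under the true kernel, both quantities are at most $132c\eta\le\eta/2$.

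Lemma 1(b) and (12) also give $\|\tilde x_u\|_n\le2c\Delta(u)+9c\eta$. By (11), $\|x_u\|_n\le\Delta(u)+\eta/2$. This proves (8) for the next pass. The total failure probability is at most $2\sum_j\delta_j<\delta$.

*Cost.* Let $n^*$ be feasible for $\Lambda_{C\Theta}(M,\varepsilon/H)$. Take $n=m_0+C^2n^*$ and $\Phi=\tilde\mu^{\pi^*}$, so that $y_u=\tilde x_u$. By (1) and (11),
$$\|y_u\|'_n\le\frac{14}{C}\Big(\Delta(u)+\frac\eta H\Big)\le\frac c4\Big(\Delta(u)+\frac\eta H\Big)=:w(u).$$
Since $w-c\hat\Delta\le\frac c4(\Delta-2\hat\Delta)+\frac{c\eta}{4H}$, the bound (8) shows that this point satisfies (2).

A second feasible point is $\Phi=0$, $n_v=\bar n:=m_0+(28H^{3/2}/(c\eta))^2$ and $w=7\sigma/\sqrt{\bar n}$, by Lemma 1(e). As $\eta>\varepsilon$, these two points give the stated bound for each pass.

*Stopping.* By (8), $V^*-V^{\hat\pi}=G^{\hat\pi}(\Delta-2\hat\Delta)\le\eta$, so the first stopping rule is correct. If $\hat\Delta(u)>\eta$, then (8) gives $\Delta(u)>0$, so the second rule returns an optimal policy.

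Once $\eta<\Delta_{\min}/3$, every pair outside $\pi^*$ has $\hat\Delta\ge(\Delta-\eta)/2>\eta$, and the second rule applies. Thus there are $O(\ln(6H/\alpha))$ passes.

In the reward-only case, $|d_v|=e_v$, and (10) and (11) are trivial because $\tilde T=T$. The same proof applies without the third part of (8). □

## 4 EXAMPLES

Consider first the promise that at most $k$ pairs are wrong, all within a given set $U$. Then $\|x\|_n^2$ is the sum of the $k$ largest numbers $\sigma_v^2x(v)^2/n_v$, and $\Lambda$ is the value of a convex program. Each pair has a price
$$P_v=\sigma_v^2\max_u\frac{x_u(v)^2}{(\Delta(u)+\varepsilon)^2},$$
where $u$ ranges over the pairs outside $\pi^*$. Feasibility requires $n_v\ge P_v$ and follows from $n_v\ge kP_v$. Therefore
$$\sum_{v\in U}P_v\le\Lambda\le k\sum_{v\in U}P_v .$$

For this promise, both algorithms solve only convex programs and MDPs. To see that (2) is convex, substitute $\alpha_v=\omega_v/\sqrt{n_v}$ and $\phi(s,v)=\alpha_v\Phi(s)(v)$. Then $\alpha_vy_u(v)$ is linear in $(\alpha,\phi)$, and the objective $\sum\omega_v^2/\alpha_v^2$ is convex.

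Next, consider a maze with one junction and two one-way corridors of $\ell/2$ cells each, both ending in an absorbing goal. Every state other than the junction has one action, and all moves are deterministic and known. Only the $\ell$ reward probabilities in the corridors may be wrong. Let $\gamma=1-1/\ell$ and $\varepsilon=0$, and let $\Delta>0$ be the gap at the junction.

**Table 1:** The transfer complexity of the maze, up to constant factors.

| Promise about the corridors | $\Lambda$ |
|---|---|
| None | $\ell^2/\Delta^2$ |
| At most $k$ wrong pairs, positions known | $k^2/\Delta^2$ |
| At most $k$ wrong pairs, positions unknown | $k\ell/\Delta^2$ |
| $\sum_v\sqrt{e_v}\le\sqrt B$, with $3\Delta\le B\le\ell\Delta$ | $B\ell/\Delta^3$ |

To verify Table 1, note that there is one nontrivial constraint, and its vector has $|x(v)|\in[1/2,1]$ on $U$. The first three rows are cases of the formula $k|U|/\Delta^2$, which is attained by $n_v=k/\Delta^2$. For the last row, take $n_v=B/\Delta^3$ and use Hölder's inequality $\sum\theta_v\le(\sum\sqrt{\theta_v})^{2/3}(\sum\theta_v^2)^{1/3}$.

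Conversely, let $j=k$ in the first three rows and $j=\lfloor B/(3\Delta)\rfloor$ in the last. Given a feasible $n$, put $\theta_v=3\Delta/j$ on the $j$ doubtful pairs with the smallest $n_v$. This vector lies in $\Theta$ but cannot be $n$-admissible, so $\sum n_v>j|U|/(9\Delta^2)$.

Thus, in this maze, the complexity with unknown error positions is the geometric mean of the complexities with the oracle and with no promise.

Finally, we consider a learner that is promised nothing. The source then gives little help in certifying a policy.

**Corollary 2.** *Let all reward probabilities of $M$ lie in $[1/4,3/4]$, and let $\Delta_{\min}>0$ and $\varepsilon\le\Delta_{\min}$. Suppose that a learner is sound on all MDPs with the same zero transitions as $M$, and has sample complexity $N$ on $M$ when given some source, possibly $M$ itself. Then TR-SHAPE, given an arbitrary source, no zero transitions and $\Theta=[0,\infty)^X$, has sample complexity $\tilde O(N+|X|^2|S|H^6)$.*

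*Proof.* For this promise, $\Lambda_\Theta$ does not depend on the source. Apply Theorems 2 and 4 as in Corollary 1(b). □

However, the source can still lead to a good policy early, without any promise.

**Corollary 3.** *Let $\varepsilon>0$. There is a procedure that is given the source but no promise, keeps a recommended policy, and has the following property. If the source is wrong on at most $k\ge1$ pairs, then with probability at least $1-\delta$, every recommendation after $\tilde O(N)$ samples is $\varepsilon$-optimal. Here $N$ is the bound of Theorem 3 for the promise of at most $2k$ wrong pairs. The same holds with Theorem 4.*

*Proof.* Let $I=1+\lceil\log_2|X|\rceil$. For $0\le i<I$, run a copy of the algorithm with the promise of at most $2^i$ wrong pairs and failure probability $\delta/I$. The copies take turns to draw one sample. Recommend the output of the finished copy with the largest index.

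With probability at least $1-\delta$, all copies with $2^i\ge k$ are correct and meet their bounds. Once the copy with the smallest such index has finished, every recommendation comes from one of them. □

## 5 CONCLUDING REMARKS

We replaced the oracle of TR-MAX by an arbitrary monotone promise and bounded the sample complexity of every target, from both sides, in terms of $\Lambda$. Random sample sizes let the learner ignore the noise of correct pairs without knowing which pairs are correct.

Several restrictions remain. The lower bound needs noisy rewards, and the comparison widens the promise. Each upper bound loses something: powers of $H$ for TR-PI, and for TR-SHAPE an additive term and the passage from $\varepsilon$ to $\varepsilon/H$. We make no claim about running time for general promises. Finally, Lemma 2 oversamples a few randomly chosen pairs, which a generative model permits but a single trajectory may not. Finding the corresponding quantity for online learning is open.
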